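\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{How smooth is smooth enough?\\ Block stability of stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt, Recht and Singer bounded the generalization error of the stochastic gradient method (SGM) on convex, $L$-Lipschitz, $\beta$-smooth losses by $\frac{2L^2}{n}\sum_t\alpha_t$, for step sizes $\alpha_t\le2/\beta$. We remove the smoothness assumption and the cap on the step size, and determine what this costs. If the gradients have modulus of continuity $\mu$, then multi-pass SGM has generalization error $O\big(\frac{L^2}{n}\sum_t\alpha_t+\rho\,\mu(\rho)\big)$, where $\rho$ is an explicit length that vanishes in their setting. The best earlier bounds have $L\rho$ in place of $\rho\,\mu(\rho)$. We prove a matching lower bound, and show that uniform stability cannot give the improvement.

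For $\nu$-H\"older gradients, the number of iterations that multi-pass SGM needs to reach excess risk $O(n^{-1/2})$ drops from the known $n+n^{(2-\nu)/(1+\nu)}$ to $n+n^{2/(1+\nu)^2}$, and the new exponent is optimal. The smoothness required for a constant number of epochs is therefore $\nu\ge\sqrt2-1$, rather than $\nu\ge1/2$.
\end{abstract}

\section{Introduction}

The stochastic gradient method (SGM) is usually run for several passes over its training set. The standard explanation of why this need not cause overfitting is due to Hardt, Recht and Singer~\cite{HRS}. Their Theorem~3.8 states that for a convex, $L$-Lipschitz and $\beta$-smooth loss, SGM with step sizes $\alpha_t\le2/\beta$ on $n$ examples has uniform stability, and hence expected generalization error, at most
\begin{equation}\label{eq:hrs}
\frac{2L^2}{n}\sum_{t=1}^T\alpha_t\,.
\end{equation}
Some smoothness is necessary. On a nonsmooth loss, a second pass with the usual step size can ruin the model found in the first~\cite{VKL}.

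Between these extremes, two runs on neighboring samples can drift apart by a distance $\rho$ that depends on the step sizes and on the regularity of the gradient. Stability arguments convert this drift into an additional generalization error of $L\rho$. We show that the true cost is smaller:
\begin{center}
\emph{The drift of SGM is charged at the rate at which the gradient varies\\ over the length of the drift, however large the gradient itself may be.}
\end{center}
The reason is that the drift does not accumulate over examples. Resampling a large block of the training set causes no more drift than resampling one example, and within a large block the first order effects on the loss cancel.

\subsection{Our contributions}

Suppose that the loss is convex and $L$-Lipschitz, and that its gradient changes by at most $\mu(r)$ over a distance $r$, where $\mu\le2L$ is concave. Every convex Lipschitz loss has such a modulus. Put
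\[
s(\alpha)=\inf\{r>0:\alpha\mu(r)\le2r\}\,,\qquad \rho=\Big(\sum_{t=1}^Ts(\alpha_t)^2\Big)^{1/2}.
\]
Under the hypotheses of~\eqref{eq:hrs} we have $\rho=0$.

Section~\ref{sec:block} introduces \emph{block stability} and shows that it controls generalization. In Section~\ref{sec:sgm} we prove that SGM is block stable and deduce our main result, Theorem~\ref{thm:main}. For a constant step size and $T\ge n$ steps, it reads
\begin{equation}\label{eq:intro}
|\egen|\le C\Big(\frac{L^2\alpha T}{n}+\rho\,\mu(\rho)\Big)
\end{equation}
with a universal constant $C$. It applies to the last iterate and to averages, under both sampling rules of~\cite{HRS} and under random reshuffling. It makes no assumption on the dimension, the training error or the existence of a minimizer.

Section~\ref{sec:lower} shows that~\eqref{eq:intro} is tight for every modulus, up to constants and an arbitrarily small relative change of the step size in $s(\alpha)$. The lower bound takes effect after a constant number of shuffled epochs, or after $O(\log n)$ epochs with replacement. The same construction has uniform stability of order at least $L\rho$, so~\eqref{eq:intro} is beyond the reach of that notion. It also shows that the threshold $2/\beta$ in~\eqref{eq:hrs} is exact for the generalization error itself.

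Section~\ref{sec:risk} turns to the population risk. For $1$-Lipschitz losses with $\nu$-H\"older gradients, $0<\nu<1$, we have $\rho\asymp\alpha^{1/(1-\nu)}\sqrt T$, and the results compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & previous~\cite{LY,WLYZ} & this paper (tight)\\
\hline
generalization error & $\alpha T/n+\rho$ & $\alpha T/n+\rho^{1+\nu}$\\
iterations for excess risk $n^{-1/2}$ & $n+n^{(2-\nu)/(1+\nu)}$ & $n+n^{2/(1+\nu)^2}$\\
$O(1)$ epochs suffice when & $\nu\ge1/2$ & $\nu\ge\sqrt2-1$\\
\hline
\end{tabular}
\end{center}

\subsection{Related work}

Uniform stability is due to Bousquet and Elisseeff~\cite{BE}. Under its own hypotheses, the bound~\eqref{eq:hrs} is optimal in the worst case~\cite{Zhang22,ZTZ}. Distribution-dependent refinements for smooth losses appear in~\cite{KL,LY,Vary}.

Bassily, Feldman, Guzm\'an and Talwar~\cite{BFGT} removed smoothness altogether at the price of a term $L^2(\sum_t\alpha_t^2)^{1/2}$, which they proved necessary for stability. This is the case $\mu\equiv2L$. Lower bounds on the risk for nonsmooth losses were given for gradient descent in~\cite{AKL,BL}, and for multi-pass SGM by Vansover-Hager, Koren and Livni~\cite{VKL}.

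The closest work is that of Lei and Ying~\cite{LY}, continued in~\cite{WLYZ}. They proved that gradient updates on H\"older smooth losses are approximately non-expansive, and they identified the drift $\rho$. Our Lemma~\ref{lem:expand} is their observation for a general modulus, proved with the inexact quadratic upper bound of~\cite{DGN}. For a nonnegative loss and an algorithm whose output moves by $\delta$ when one example is resampled, they bound the generalization error by $O\big(\delta^{1+\nu}+\delta\,(\text{training error})^{\nu/(1+\nu)}\big)$. The exponent $1+\nu$ was thus known when the training error is nearly zero. We obtain it with no such condition. Their analysis also covers losses that are not Lipschitz, which ours does not.

Several of our ingredients have precedents. Amir, Livni and Srebro~\cite{ALS} compare gradient descent with its population trajectory, which corresponds to taking the whole sample as one block. They and Liu et al.~\cite{LLNT} use concentration of the output to bound the generalization error of linear predictors. Splitting the sample into blocks is central to the tail bounds of~\cite{FV,BKZ}. Our treatment of reshuffling uses the conditioning of Shamir~\cite{Shamir}. The lower bound uses the random coordinate masks of Shalev-Shwartz et al.~\cite{SSSS}, and follows~\cite{AKL,VKL} in steering the iterates toward coordinates that the sample misses. The steering is done by an over-relaxed form of the reflection method of Motzkin and Schoenberg~\cite{MS}.

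\section{Block stability of randomized algorithms}\label{sec:block}

Let $S=(z_1,\dots,z_n)$ consist of independent draws from a distribution $\mathcal D$. A loss $f(w;z)$, with $w\in\R^d$, defines the population and empirical risks
\[
R[w]=\E_{z\sim\mathcal D}f(w;z)\,,\qquad R_S[w]=\frac1n\sum_{i=1}^nf(w;z_i)\,.
\]
We assume that $f(w;\cdot)$ is integrable. For the output $w=A(S)$ of a randomized algorithm we write
\[
\egen(w)=\E_{S,A}\big[R[w]-R_S[w]\big]\,.
\]
The uniform stability $\estab$ is the supremum of $\E_A[f(A(S);z)-f(A(S');z)]$ over all $z$ and all $S,S'$ that differ in one example. It bounds $|\egen|$ by~\cite[Theorem~2.2]{HRS}. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

\begin{definition}
Let $\mu\colon[0,\infty)\to[0,2L]$ be continuous, concave and non-decreasing. A loss is \emph{$(L,\mu)$-regular} if $f(\cdot\,;z)$ is convex for every $z$ and, for all $v,w,z$,
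\[
\|\nabla f(w;z)\|\le L\,,\qquad\|\nabla f(v;z)-\nabla f(w;z)\|\le\mu(\|v-w\|)\,.
\]
We allow $\mu(0)>0$, in which case $\nabla f$ is a fixed measurable choice of subgradient.
\end{definition}

By concavity, $\mu(r)/r$ is non-increasing, so $\mu(r)\le\mu(\delta)(1+r/\delta)$ for every $\delta>0$. Hence any random vector with $\E\|\Delta\|^2\le\delta^2$ satisfies
\begin{equation}\label{eq:moments}
\E\big[\|\Delta\|\,\mu(\|\Delta\|)\big]\le2\delta\mu(\delta)\,,\qquad
\big(\E\mu(\|\Delta\|)^2\big)^{1/2}\le2\mu(\delta)\,.
\end{equation}
Integrating along a segment gives
\begin{equation}\label{eq:taylor}
0\le f(w;z)-f(u;z)-\ip{\nabla f(u;z)}{w-u}\le\int_0^{\|w-u\|}\mu(r)\,dr\,.
\end{equation}
Write $\nabla R[u]=\E_z\nabla f(u;z)$ and $g(u;z)=\nabla f(u;z)-\nabla R[u]$. For fixed $u$, the vector $g(u;z)$ has mean zero and $\E_z\|g(u;z)\|^2\le L^2$. Subtracting~\eqref{eq:taylor} from its average over $z$, we get
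\begin{equation}\label{eq:split}
R[w]-f(w;z)=R[u]-f(u;z)-\ip{g(u;z)}{w-u}+e\,,\qquad|e|\le\|w-u\|\,\mu(\|w-u\|)\,.
\end{equation}

\begin{definition}
An algorithm $A$ is \emph{$(k,\delta)$-block stable} for $\mathcal D$ if $\{1,\dots,n\}$ can be partitioned into blocks of size at least $k$ with the following property. For each block $B$ there is a random vector $u_B$, determined by the examples outside $B$ and the internal randomness of $A$, such that $\E\|A(S)-u_B\|^2\le\delta^2$.
\end{definition}

The vector $u_B$ is used only in the analysis and may depend on $\mathcal D$.

\begin{theorem}[Generalization from block stability]\label{thm:block}
If the loss is $(L,\mu)$-regular and $A$ is $(k,\delta)$-block stable with $\delta>0$, then
\[
|\egen|\le\frac{L\delta}{\sqrt k}+2\delta\mu(\delta)\,.
\]
\end{theorem}

\begin{proof}
Fix a block $B$ of size $b\ge k$. Apply~\eqref{eq:split} with $w=A(S)$, $u=u_B$ and $z=z_i$, and average over $i\in B$. The examples in $B$ are independent of $u_B$. So the terms $R[u_B]-f(u_B;z_i)$ have mean zero, and
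\[
\E\Big\|\frac1b\sum_{i\in B}g(u_B;z_i)\Big\|^2\le\frac{L^2}b\,.
\]
By Cauchy--Schwarz and~\eqref{eq:moments},
\[
\Big|\frac1b\sum_{i\in B}\E\big[R[w]-f(w;z_i)\big]\Big|\le\frac{L\delta}{\sqrt b}+2\delta\mu(\delta)\,.
\]
Averaging over the blocks with weights $b/n$ proves the claim.
\end{proof}

\subsection{Expansion of gradient updates}

\begin{definition}
The \emph{critical length} of a step size $\alpha>0$ is $s(\alpha)=\inf\{r>0:\alpha\mu(r)\le2r\}$.
\end{definition}

We always have $s(\alpha)\le\alpha L$ and $\alpha\mu(r)\le2\max\{r,s(\alpha)\}$. If $s(\alpha)>0$, then $\alpha\mu(s(\alpha))=2s(\alpha)$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:expand}
For an $(L,\mu)$-regular loss, the update $G(w)=w-\alpha\nabla f(w;z)$ satisfies
\[
\|G(v)-G(w)\|^2\le\|v-w\|^2+4s(\alpha)^2\,.
\]
\end{lemma}

\section{Block stability of the stochastic gradient method}\label{sec:sgm}

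From a fixed point $w_0$, SGM computes
\[
w_t=w_{t-1}-\alpha_t\nabla f(w_{t-1};z_{i_t})\,,\qquad t=1,\dots,T\,.
\]
The indices are independent of the data and follow one of three rules. Under \emph{uniform sampling} they are independent and uniform. Under a \emph{single shuffle}, one random permutation is repeated in every epoch. Under \emph{reshuffling}, each epoch uses a new random permutation. The first two are the rules treated in~\cite{HRS}. Since the examples are i.i.d., the expected risks under a single shuffle equal those under the cyclic order $1,\dots,n,1,\dots,n,\dots$, and our upper bounds use that order.

We assume $\alpha_1\ge\dots\ge\alpha_T>0$ and set
\[
\chi=\alpha_1+\frac1n\sum_{t=1}^T\alpha_t\,,\qquad\rho=\Big(\sum_{t=1}^Ts(\alpha_t)^2\Big)^{1/2}.
\]

\subsection{Proof idea: the drift is paid once per block}

Consider first two runs on samples that differ in example $i$. A step on a shared example adds at most $4s(\alpha_t)^2$ to their squared distance, and a step on example $i$ adds at most $2L\alpha_t$ to their distance. By induction, the final distance is at most $2\rho+2L\sum_{t:i_t=i}\alpha_t$. Averaging over the random indices gives
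\begin{equation}\label{eq:old}
\estab\le\frac{2L^2}n\sum_{t=1}^T\alpha_t+2L\rho\,.
\end{equation}
This is the argument of~\cite{HRS,BFGT,LY} in our notation.

Now change $k$ examples. The shared steps still contribute only $2\rho$. Because the changed examples are independent, we can hope that their contributions add in quadrature, for a total distance of order $\rho+L\chi\sqrt k$. We may then raise $k$ to $(\rho/L\chi)^2$ at no cost, and the first term in Theorem~\ref{thm:block} falls from $L\rho$ to $L^2\chi$.

The difficulty is that after one epoch the iterate depends on every example, so cancellation is not automatic. For uniform sampling and reshuffling we recover it from the randomness of the next index. The cyclic order has no such randomness. There we take blocks of consecutive examples and sum by parts over each visit to a block. This leaves an error term, which is harmless as long as $\sqrt k\le L/\mu(\rho)$. Larger blocks are never needed, since at that size $L\rho/\sqrt k$ is already $\rho\mu(\rho)$.

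\subsection{Cancellation within a block}

Fix an interval $B\subseteq\{1,\dots,n\}$ of size $b$, and let $h=L\chi\sqrt b$. We compare SGM with a run that uses the population gradient whenever the index lies in $B$:
\[
u_0=w_0\,,\qquad
u_t=\begin{cases}u_{t-1}-\alpha_t\nabla f(u_{t-1};z_{i_t})&i_t\notin B\,,\\
u_{t-1}-\alpha_t\nabla R[u_{t-1}]&i_t\in B\,.\end{cases}
\]
The whole sequence $(u_t)$ is determined by the indices and the examples outside $B$. Write
\[
\Delta_t=w_t-u_t\,,\qquad g_t=g(u_{t-1};z_{i_t})\,,\qquad
p_t=\nabla f(w_{t-1};z_{i_t})-\nabla f(u_{t-1};z_{i_t})\,.
\]
When $i_t\in B$, we have
\begin{equation}\label{eq:visit}
\Delta_t=\Delta_{t-1}-\alpha_t(p_t+g_t)\,,\qquad\|p_t+g_t\|\le2L\,,\qquad\ip{p_t}{\Delta_{t-1}}\ge0\,,
\end{equation}
where the last inequality follows from convexity.

\begin{lemma}[Cancellation]\label{lem:cancel}
Under each of the three rules, $\E\sum_{t:i_t\in B}\alpha_t^2\le b\chi^2$. Moreover, if $\delta>0$ and $\E\|\Delta_t\|^2\le\delta^2$ for all $t\le T$, then for every $T'\le T$,
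\begin{equation}\label{eq:cancel}
\Big|\E\sum_{t\le T':\,i_t\in B}\alpha_t\ip{g_t}{\Delta_{t-1}}\Big|\le2h\big(\delta+b\chi\mu(\delta)\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Uniform sampling and reshuffling.} Each $i_t$ lies in $B$ with probability $b/n$, and $\frac1n\sum_t\alpha_t^2\le\alpha_1\cdot\frac1n\sum_t\alpha_t\le\chi^2$. This is the first claim.

Given the data and the earlier indices, $i_t$ is uniform on a set $U_t$ of deterministic size $m_t$. For uniform sampling this set is $\{1,\dots,n\}$. For reshuffling it consists of the indices not yet used in the current epoch. Therefore
\[
\E\big[\mathbf 1[i_t\in B]\,\ip{g_t}{\Delta_{t-1}}\big]
=\frac1{m_t}\E\Big\langle\sum_{i\in B\cap U_t}g(u_{t-1};z_i),\,\Delta_{t-1}\Big\rangle\,.
\]
Given the indices and the examples outside $B$, the summands on the right are independent and centered. Their sum thus has second moment at most $L^2\E|B\cap U_t|=L^2bm_t/n$. By Cauchy--Schwarz, the display is at most $L\delta\sqrt{b/(nm_t)}$ in absolute value.

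We also have $\sum_t\alpha_tm_t^{-1/2}\le2n^{-1/2}\sum_t\alpha_t$. This is immediate when $m_t=n$. For reshuffling, pad the last epoch with zero step sizes. Within each epoch $\alpha_t$ is non-increasing, while $m_t^{-1/2}$ is increasing and has average at most $2n^{-1/2}$, so Chebyshev's sum inequality applies. The left side of~\eqref{eq:cancel} is therefore at most $2L\delta\sqrt b\,\frac1n\sum_t\alpha_t\le2h\delta$.

\emph{Cyclic order.} The times $t\le T'$ with $i_t\in B$ form one interval $I$ in each epoch, of length at most $b$. Put $a_I=(\sum_{t\in I}\alpha_t^2)^{1/2}$. The step sizes in the first epoch are at most $\alpha_1$, and those in a later epoch are at most the average over the preceding epoch. Hence
\[
\sum_Ia_I\le\chi\sqrt b\,,\qquad\sum_Ia_I^2\le b\chi^2\,.
\]
Taking $T'=T$ gives the first claim.

Fix an interval $I$, let $r_0$ be the time just before it, and let $Y_r=\sum_{t\in I,\,t>r}\alpha_tg_t$. Unrolling~\eqref{eq:visit} inside $I$ gives
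\[
\sum_{t\in I}\alpha_t\ip{g_t}{\Delta_{t-1}}
=\ip{Y_{r_0}}{\Delta_{r_0}}-\sum_{r\in I}\alpha_r\ip{Y_r}{g_r}-\sum_{r\in I}\alpha_r\ip{Y_r}{p_r}\,.
\]
The steps in $I$ use distinct examples. Given the examples outside $B$, the vectors $(g_t)_{t\in I}$ are therefore independent and centered. It follows that $\E\ip{Y_r}{g_r}=0$ for $r\in I$, and that $\E\|Y_r\|^2\le L^2a_I^2$ for all $r$. By~\eqref{eq:moments} we have $(\E\|p_r\|^2)^{1/2}\le2\mu(\delta)$. Finally, $\sum_{r\in I}\alpha_r\le a_I\sqrt b$. The expectation of the display is thus at most
\[
La_I\delta+2L\sqrt b\,a_I^2\,\mu(\delta)
\]
in absolute value. Summing over $I$ gives at most $h\delta+2hb\chi\mu(\delta)$.
\end{proof}

\begin{lemma}[Choice of blocks]\label{lem:choice}
There are a number $\delta>0$ and a partition of $\{1,\dots,n\}$ into intervals such that every block satisfies
\[
\max_{t\le T}\E\|\Delta_t\|^2\le\delta^2\,,\qquad h\le\delta\,,\qquad
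\frac{L\delta}{\sqrt b}+\delta\mu(\delta)\le C\big(L^2\chi+\rho\mu(\rho)\big)\,.
\]
\end{lemma}

\begin{proof}
For an interval $B$, let $\delta_B^2=\max_t\E\|\Delta_t\|^2$. This is finite because the gradients are bounded. Lemma~\ref{lem:expand} and~\eqref{eq:visit} give
\[
\|\Delta_t\|^2-\|\Delta_{t-1}\|^2\le
\begin{cases}4s(\alpha_t)^2&i_t\notin B\,,\\
4L^2\alpha_t^2-2\alpha_t\ip{g_t}{\Delta_{t-1}}&i_t\in B\,.\end{cases}
\]
Sum up to a time that attains the maximum, take expectations, and apply Lemma~\ref{lem:cancel} with $\delta_B$. This yields the following inequality, which is trivial if $\delta_B=0$:
\begin{equation}\label{eq:recursion}
\delta_B^2\le4\rho^2+4h^2+4h\big(\delta_B+b\chi\mu(\delta_B)\big)\,.
\end{equation}
If $\rho=0$, set $q=0$. Otherwise $\mu(\rho)>0$, and we set
\[
q=\min\Big\{\frac\rho{L\chi},\frac L{\mu(\rho)}\Big\}\,,\qquad\text{so that}\qquad
\frac{L\rho}q=\max\{L^2\chi,\rho\mu(\rho)\}\,.
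\]

Suppose that $q\le1$. Then $L\rho\le L^2\chi+\rho\mu(\rho)$, and we use blocks of size one. Here $h=L\chi$ and $b\chi\mu(\delta_B)\le2h$, so~\eqref{eq:recursion} gives $\delta_B^2\le4\rho^2+12h^2+4h\delta_B$. Hence $\delta_B\le\delta:=2\rho+8L\chi$. Since $h\le\delta$ and $L\delta+\delta\mu(\delta)\le3L\delta$, all three claims hold.

Suppose that $q>1$. We have $\rho^2\le L^2\sum_t\alpha_t^2\le nL^2\chi^2$, so $q^2\le n$. We can therefore partition $\{1,\dots,n\}$ into intervals whose sizes lie between $\lceil q^2\rceil$ and $2\lceil q^2\rceil\le4q^2$. For each of them, the definition of $q$ gives
\[
h\le2qL\chi\le2\rho\,,\qquad
b\chi\mu(\delta_B)\le4q^2\chi\mu(\rho)\Big(1+\frac{\delta_B}\rho\Big)\le4(\rho+\delta_B)\,.
\]
Now~\eqref{eq:recursion} gives $\delta_B^2\le52\rho^2+40\rho\delta_B$, and so $\delta_B\le\delta:=42\rho$. Finally, $h\le\delta$, $L\delta/\sqrt b\le42L\rho/q$ and $\delta\mu(\delta)\le42^2\rho\mu(\rho)$.
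\end{proof}

\subsection{Convex optimization with arbitrary smoothness}

\begin{theorem}\label{thm:main}
Let the loss be $(L,\mu)$-regular. Run SGM for $T$ steps with non-increasing step sizes, under uniform sampling, a single shuffle or reshuffling. If $w$ is the last iterate, or any fixed convex combination of the iterates, then
\[
|\egen(w)|\le C\Big(L^2\alpha_1+\frac{L^2}n\sum_{t=1}^T\alpha_t+\rho\,\mu(\rho)\Big)\,,
\qquad\rho^2=\sum_{t=1}^Ts(\alpha_t)^2\,.
\]
In particular, \eqref{eq:intro} holds for a constant step size and $T\ge n$.
\end{theorem}

\begin{proof}
Take the partition and the number $\delta$ from Lemma~\ref{lem:choice}, and let $k$ be the smallest block size. For each block $B$, let $u_B$ be the combination of the points $u_t$ with the same weights as in $w$. Convexity of the squared norm gives $\E\|w-u_B\|^2\le\delta^2$. So SGM is $(k,\delta)$-block stable, and the bound follows from Theorem~\ref{thm:block} and the last inequality of Lemma~\ref{lem:choice}.
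\end{proof}

For multi-pass SGM with a constant step size, the bound~\eqref{eq:hrs} on the generalization error thus remains valid, up to a constant, whenever $\rho\mu(\rho)\le L^2\alpha T/n$. A $\beta$-smooth loss has $\mu(r)=\min\{\beta r,2L\}$, so $\rho=0$ for $\alpha\le2/\beta$. The choice $\mu\equiv2L$ gives $\rho=\alpha L\sqrt T$ and recovers the rate of~\cite{BFGT}. In between, the drift term of~\eqref{eq:old} improves by a factor of order $\mu(\rho)/L$.

\section{Instability-inducing losses}\label{sec:lower}

We now fix a constant step size $\alpha$ and show that both terms of~\eqref{eq:intro} are needed. The first is standard. For $f(w;z)=Lzw$, with $z$ a uniform sign and $w_0=0$, we have $R\equiv0$ and $\E R_S[w_T]=-L^2\alpha T/n$.

For the second term we first build a function on the plane along which gradient descent drifts, and then let the sample choose among many copies of it. Let
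\[
H_\beta(r)=\int_0^r\min\{\beta x,1\}\,dx\,.
\]
For a nonempty closed convex set $K$, the function $H_\beta(\dist(\cdot,K))$ is a Moreau envelope of the distance to $K$. It is therefore convex, $1$-Lipschitz and $\beta$-smooth.

\paragraph{A narrow wedge.}
Let $0<\kappa\le1/2$ and $T\ge20$. Define
\begin{gather*}
\beta=2+\kappa\,,\qquad\gamma=\sqrt{\frac\kappa{16T}}\,,\qquad e_\pm=\big(-\gamma,\pm\sqrt{1-\gamma^2}\big)\,,\\
K=\{v\in\R^2:\ip{e_+}v\le0,\ \ip{e_-}v\le0\}\,,\qquad\phi(v)=H_\beta(\dist(v,K))\,.
\end{gather*}
Gradient descent jumps back and forth across the wedge $K$, and every jump moves it slightly along the axis.

\begin{lemma}\label{lem:wedge}
Let $v_0=(0,y)$ with $(1+\kappa/2)^{-T/4}\le y\le1/3$, and let $v_{t+1}=v_t-\nabla\phi(v_t)$. Denote the first coordinate of $v_t$ by $x_t$. Then $\phi(v_t)\le1$ and $x_t\ge0$ for all $t\le T$, and $x_t\ge\sqrt{\kappa T}/30$ for $T/2\le t\le T$.
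\end{lemma}

\begin{proof}
Note that $e_++e_-=(-2\gamma,0)$. Suppose that $x_t\ge0$ and that $r_t:=\ip{e_\pm}{v_t}>0$ for one choice of sign. The point $v_t-r_te_\pm$ is the projection of $v_t$ onto a half-plane containing $K$. Its inner product with $e_\mp$ is $-2\gamma(x_t+\gamma r_t)\le0$, so it lies in $K$. Hence $\dist(v_t,K)=r_t$ and $\nabla\phi(v_t)=\sigma_te_\pm$, where $\sigma_t=\min\{\beta r_t,1\}$. Setting $r_{t+1}=\ip{e_\mp}{v_{t+1}}$, we obtain
\[
x_{t+1}=x_t+\gamma\sigma_t\,,\qquad r_{t+1}=\sigma_t-r_t-2\gamma x_{t+1}\,.
\]
Initially $x_0=0$ and $y/2\le r_0\le1/3$. We show by induction that for $t<T$,
\begin{equation}\label{eq:wedge}
\min\{(1+\kappa/2)r_t,\ 1/3\}\le r_{t+1}\le1-1/\beta\,.
\end{equation}
In particular $r_t$ stays positive, so the recursion remains valid.

The upper bound holds because $\min\{\beta r,1\}-r\le1-1/\beta$ for all $r\ge0$. For the lower bound, the induction hypothesis shows that $\min\{r_j,1/3\}$ is non-decreasing for $j\le t$. Since $\sigma_j\le3\min\{r_j,1/3\}$,
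\[
2\gamma x_{t+1}=2\gamma^2\sum_{j=0}^t\sigma_j\le\frac{3\kappa}8\min\{r_t,1/3\}\,.
\]
If $r_t\le1/\beta$, this gives $r_{t+1}\ge(1+\kappa-3\kappa/8)r_t$. If $r_t>1/\beta$, then $\sigma_t=1$ and $r_t\le1-1/\beta$, so $r_{t+1}\ge1/\beta-\kappa/8\ge2/5-1/16>1/3$. This proves~\eqref{eq:wedge}.

It follows that $\phi(v_t)\le r_t\le1$. By the assumption on $y$, we have $r_t\ge1/3$, and hence $\sigma_t\ge2/3$, for all $t\ge T/4$. For $t\ge T/2$ we conclude that $x_t\ge\frac23\gamma(T/4-1)\ge\frac2{15}\gamma T=\sqrt{\kappa T}/30$.
\end{proof}

\paragraph{Letting the sample choose the wedge.}
From here on, $\bar w_T=\frac1T\sum_{t=0}^{T-1}w_t$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ for which the following holds. Let $n\ge2$, $\alpha>0$ and $0<\kappa\le1/2$. Assume that $T\ge C_0\kappa^{-4}n$ under either shuffling rule, or that $T\ge C_0\kappa^{-4}n\ln n$ under uniform sampling. Given any $L$ and $\mu$, put
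\[
\rho_\kappa=s\Big(\frac\alpha{1+\kappa}\Big)\sqrt T\,.
\]
Then there are an $(L,\mu)$-regular loss in dimension $2^{n+1}$, a distribution with $\min R=R[0]=0$, and a starting point with $\|w_0\|\le\alpha L$, such that SGM with step size $\alpha$ satisfies
\[
\egen(w_T)\ge c\kappa^2\rho_\kappa\mu(\rho_\kappa)\,,\qquad
\E R[\bar w_T]\ge c\kappa^2\rho_\kappa\mu(\rho_\kappa)\,,\qquad
\estab(w_T)\ge c\sqrt\kappa\,L\rho_\kappa\,.
\]
\end{theorem}

\begin{proof}
If $\rho_\kappa=0$, take the zero loss. Otherwise let $\lambda=\frac12s(\alpha/(1+\kappa))$. Replacing $f(w;z)$ by $\alpha\lambda^{-2}f(\lambda w;z)$ turns the step size into $1$, the modulus into $\alpha\mu(\lambda r)/\lambda$ and the Lipschitz constant into $\alpha L/\lambda$. It multiplies both sides of the three conclusions by the same factor. We may therefore assume that $\alpha=1$ and $s(1/(1+\kappa))=2$. Then $\rho_\kappa=2\sqrt T$ and $\mu(2)=4(1+\kappa)$. Hence $L\ge2$ and, by concavity,
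\begin{equation}\label{eq:normal}
\mu(r)\ge2(1+\kappa)\min\{r,2\}\quad(r\ge0)\,,\qquad\mu(r)\le3r\quad(r\ge2)\,.
\end{equation}

\emph{The loss.} Let $J=\{1,\dots,2^n\}$, and write $w=(w^j)_{j\in J}$ with components $w^j\in\R^2$. An example $z$ is a uniformly random subset of $J$. Let $P_z$ be the projection onto the components in $z$, and let $K_z=\{w:w^j\in K\text{ for all }j\notin z\}$. With $\eta=\kappa/9$ and $\psi(r)=\int_0^r\min\{x,\mu(x)\}\,dx$, define
\[
f(w;z)=H_\beta\big(\dist(w,K_z)\big)+(1-\eta)H_1(\|P_zw\|)+\eta\,\psi(\|P_zw\|)\,.
\]
This loss is convex, differentiable and nonnegative, and it vanishes at $0$.

The first two terms depend on disjoint coordinates, so their sum is $\beta$-smooth and $\sqrt2$-Lipschitz. By~\eqref{eq:normal}, its gradient changes over a distance $r$ by at most
\[
\min\{\beta r,2\sqrt2\}\le\frac{2+\kappa}{2+2\kappa}\,\mu(r)\le(1-\kappa/3)\mu(r)\,.
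\]
By Lemma~\ref{lem:radial}, the gradient of the third term changes by at most $3\eta\mu(r)=\kappa\mu(r)/3$. Also $\|\nabla f\|\le\sqrt2+2\eta L\le L$. Thus $f$ is $(L,\mu)$-regular.

\emph{The trajectory.} Start every component at $(0,y_0)$, where
\[
y_0=\tfrac13\,2^{-n/2}(1+\kappa)^{-T/16}\,,
\]
and let $t_0=\lfloor T/16\rfloor$. As long as $\|w\|\le1/3$, the functions $H_\beta$, $H_1$ and $\psi$ are evaluated in their quadratic ranges. A step on $z$ then sets the components in $z$ to zero, and applies to every other component the map
\[
v\mapsto\Pi_Kv-(1+\kappa)(v-\Pi_Kv)\,,
\]
where $\Pi_K$ is the projection onto $K$. Since $K$ is a cone, this map is positively homogeneous and its two terms are orthogonal. It therefore expands norms by a factor of at most $1+\kappa$. By induction, $\|w_t\|\le1/3$ for all $t\le t_0$.

Let $\mathcal E$ be the event that every index is used in the first $t_0$ steps. Its failure probability $\pi$ is zero under the shuffling rules, and at most $ne^{-t_0/n}$ under uniform sampling. Taking $C_0$ large makes both $\pi/\kappa^2$ and $T^{-1/2}/\kappa^2$ smaller than any prescribed universal constant.

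Call $j\in J$ \emph{missed} if it lies in no training example, and let $N$ be the number of missed components. On $\mathcal E$, all other components are zero from time $t_0$ on. Suppose that $\mathcal E$ holds and $N\ge1$. We claim that at all times
\begin{equation}\label{eq:orbit}
w_t^j=v_t/\sqrt N\qquad\text{for every missed }j\,,
\end{equation}
where $v_0=(0,y_0\sqrt N)$ and $v_{t+1}=v_t-\nabla\phi(v_t)$. Up to time $t_0$ this follows from homogeneity. From then on, every training example has $P_zw_t=0$ and $\dist(w_t,K_z)=\dist(v_t,K)$. The gradient is then $\nabla\phi(v_t)/\sqrt N$ in each missed component and zero elsewhere, which proves~\eqref{eq:orbit}. Lemma~\ref{lem:wedge} applies to $(v_t)$, because $y_0\sqrt N\le1/3$ and, for large $C_0$,
\[
y_0(1+\kappa/2)^{T/4}\ge y_0(1+\kappa)^{T/8}\ge\tfrac13\,2^{\kappa T/16-n/2}\ge1\,.
\]

We also need a bound that holds outside $\mathcal E$. A step on $z$ multiplies $P_zw$ by a number in $[0,1]$. On the remaining components it subtracts a vector of norm at most one, whose inner product with $w$ is nonnegative because $0$ minimizes the first term of $f$. So $\|w_t\|^2$ grows by at most one per step, and $\|w_T\|\le\rho_\kappa$ always.

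\emph{Population risk.} We have $N\ge1$ with probability $1-(1-2^{-n})^{2^n}\ge1-1/e$, independently of $\mathcal E$. The two events therefore hold together with probability at least $1/2$. Suppose that they do, and let $w$ be $w_T$ or $\bar w_T$. By~\eqref{eq:orbit} and Lemma~\ref{lem:wedge}, each missed component of $w$ has first coordinate at least $\sqrt{\kappa T/N}/90$. A fresh example contains at least half of the missed components with probability at least $1/2$. In that case $\|P_zw\|\ge\theta\rho_\kappa$, where $\theta=\sqrt\kappa/260$. Concavity of $\psi'$ and~\eqref{eq:normal} give
\[
\psi(\theta\rho_\kappa)\ge\tfrac12\theta^2\rho_\kappa\psi'(\rho_\kappa)\ge\tfrac16\theta^2\rho_\kappa\mu(\rho_\kappa)\,.
\]
As the loss is nonnegative,
\[
\E R[w]\ge\tfrac1{24}\eta\theta^2\rho_\kappa\mu(\rho_\kappa)=c_1\kappa^2\rho_\kappa\mu(\rho_\kappa)
\]
for a universal $c_1>0$. This proves the second conclusion.

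\emph{Empirical risk.} On $\mathcal E$, we have $R_S[w_T]=\phi(v_T)\le1$ if $N\ge1$, and $R_S[w_T]=0$ if $N=0$. Outside $\mathcal E$, inequality~\eqref{eq:taylor} at $u=0$ gives $R_S[w_T]\le\rho_\kappa\mu(\rho_\kappa)$. Since $\rho_\kappa\mu(\rho_\kappa)\ge8\sqrt T$,
\[
\E R_S[w_T]\le\Big(\frac1{8\sqrt T}+\pi\Big)\rho_\kappa\mu(\rho_\kappa)\le\frac{c_1}2\kappa^2\rho_\kappa\mu(\rho_\kappa)
\]
for large $C_0$. This proves the first conclusion.

\emph{Uniform stability.} Add an example of probability zero whose loss is $L$ times the first coordinate of $w^1$. The loss remains $(L,\mu)$-regular. Let $S$ consist of $n$ copies of $J\setminus\{1\}$, and obtain $S'$ by replacing one copy with $J$. Then $N=1$ for $S$ and $N=0$ for $S'$. On the new example, the difference between the losses of the two outputs is at least $L\sqrt{\kappa T}/30$ on $\mathcal E$, and at least $-2L\rho_\kappa$ otherwise. The third conclusion follows from the bound on $\pi$.
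\end{proof}

\paragraph{The threshold $2/\beta$.}
Let $\beta>0$ now be arbitrary, and take $\mu(r)=\min\{\beta r,2L\}$. If $\alpha>2(1+\kappa)/\beta$, then $\rho_\kappa=\alpha L\sqrt T/(1+\kappa)$ and $\mu(\rho_\kappa)=2L$. Theorem~\ref{thm:lower} gives a $\beta$-smooth loss with $\egen\ge c\kappa^2L^2\alpha\sqrt T$. Once the step size exceeds $2/\beta$ by any fixed factor, the worst case for smooth losses is therefore of the same order as for nonsmooth ones.

\section{Convex risk minimization}\label{sec:risk}

The same blocks control the excess risk. In this section we consider the two sampling rules of~\cite{HRS}. We combine the classical analysis of SGM~\cite{NY} with a stability bound for the loss on the next example to be used, in the manner of~\cite{SKM}.

\begin{proposition}\label{prop:risk}
Let the loss be $(L,\mu)$-regular, and let $w_\star$ minimize $R$, with $\|w_0-w_\star\|\le D$. Run SGM for $T\ge n$ steps of size $\alpha$, under uniform sampling or a single shuffle. Then
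\[
\E R[\bar w_T]-R[w_\star]\le\frac{D^2}{2\alpha T}+C\Big(\frac{L^2\alpha T}n+\rho\mu(\rho)\Big)\,.
\]
\end{proposition}

\begin{proof}
By convexity,
\[
\|w_t-w_\star\|^2\le\|w_{t-1}-w_\star\|^2-2\alpha\big(f(w_{t-1};z_{i_t})-f(w_\star;z_{i_t})\big)+\alpha^2L^2\,.
\]
Summing and taking expectations gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\E f(w_{t-1};z_{i_t})-R[w_\star]\le\frac{D^2}{2\alpha T}+\frac{\alpha L^2}2\,.
\end{equation}
Take the partition and the number $\delta$ from Lemma~\ref{lem:choice}. At time $t$, apply~\eqref{eq:split} with $w=w_{t-1}$ and $z=z_{i_t}$, and with the point $u_{t-1}$ of the block that contains $i_t$. The term $R[u_{t-1}]-f(u_{t-1};z_{i_t})$ has mean zero. Under uniform sampling and in the cyclic order, the index $i_t$ is independent of the vectors $\Delta_{t-1}$ of all blocks. Hence~\eqref{eq:moments} gives $\E|e|\le2\delta\mu(\delta)$.

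By Lemma~\ref{lem:cancel} and $h\le\delta$, the linear terms belonging to a block of size $b$ have total expectation at most
\[
\frac{2h}\alpha\big(\delta+b\chi\mu(\delta)\big)\le\frac{2b\chi}\alpha\Big(\frac{L\delta}{\sqrt b}+\delta\mu(\delta)\Big)\,.
\]
Sum over the blocks, divide by $T$, and use $n\chi\le2\alpha T$ and Lemma~\ref{lem:choice}. This shows that
\[
\frac1T\sum_{t=1}^T\E\big[R[w_{t-1}]-f(w_{t-1};z_{i_t})\big]\le C\big(L^2\chi+\rho\mu(\rho)\big)\,.
\]
Adding~\eqref{eq:regret} and using the convexity of $R$ completes the proof.
\end{proof}

\begin{corollary}[H\"older gradients]\label{cor:holder}
Let $0<\nu<1$. Consider convex $1$-Lipschitz losses with $\|\nabla f(v;z)-\nabla f(w;z)\|\le\|v-w\|^\nu$, and a constant step size $\alpha\le1$. Let $T_0=16C_0n$ for a single shuffle and $T_0=16C_0n\ln n$ for uniform sampling.
\begin{enumerate}
\item For $T\ge T_0$, the worst case of $|\egen(w_T)|$ is, up to factors that depend only on $\nu$,
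\[
\frac{\alpha T}n+\big(\alpha^{1/(1-\nu)}\sqrt T\big)^{1+\nu}.
\]
The upper bound holds for all $T\ge n$.
\item If $\|w_0-w_\star\|\le1$, $T\ge\max\{n,n^{2/(1+\nu)^2}\}$ and $\alpha=\sqrt n/T$, then the generalization error and the expected excess risk of $\bar w_T$ are at most $C/\sqrt n$.
\item Conversely, let $T\ge T_0$. Suppose that for some $\alpha\le1$ the expected excess risk of $\bar w_T$ is at most $M/\sqrt n<1/16$ on every such problem with $\|w_0-w_\star\|\le1$. Then $T\ge c_{\nu,M}\,n^{2/(1+\nu)^2}$, where $c_{\nu,M}>0$ depends only on $\nu$ and $M$.
\end{enumerate}
The lower bound in the first part is asserted in the range $\alpha^{1/(1-\nu)}\sqrt T\le1$.
\end{corollary}

\begin{proof}
Here $\mu(r)=\min\{r^\nu,2\}$, and $s(\alpha)=(\alpha/2)^{1/(1-\nu)}$ for $\alpha\le1$. So $\rho$ and $\rho_{1/2}$ are both at most $\alpha^{1/(1-\nu)}\sqrt T$ and within a factor $3^{1/(1-\nu)}$ of it. The first part follows from Theorem~\ref{thm:main}, Theorem~\ref{thm:lower} with $\kappa=1/2$, and the linear example of Section~\ref{sec:lower}.

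For $\alpha=\sqrt n/T$ we have $\alpha T/n=1/(\alpha T)=n^{-1/2}$ and
\begin{equation}\label{eq:exponent}
\big(\alpha^{1/(1-\nu)}\sqrt T\big)^{1+\nu}=\frac1{\sqrt n}\Big(\frac{n^2}{T^{(1+\nu)^2}}\Big)^{\frac1{2(1-\nu)}}.
\end{equation}
The second part now follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:risk}.

For the third part, consider the deterministic loss $aH_1(|w|)$ on the line, with $a=\frac12\min\{1,1/(\alpha T)\}$ and $w_0=1$. It belongs to the class, and its iterates stay in $[1/2,1]$. Its excess risk is thus at least $a/8$, which forces $\alpha\ge\sqrt n/(16MT)$. Theorem~\ref{thm:lower} also forces $\rho_{1/2}\,\mu(\rho_{1/2})\le CM/\sqrt n$. As $M/\sqrt n<1/16$, the length $\rho_{1/2}$ is bounded by a universal constant, and hence $\rho_{1/2}^{1+\nu}\le CM/\sqrt n$. Inserting the lower bound on $\alpha$ and using~\eqref{eq:exponent} shows that $n^2/T^{(1+\nu)^2}$ is bounded in terms of $\nu$ and $M$.
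\end{proof}

The exponent $2/(1+\nu)^2$ is smaller than the exponent $(2-\nu)/(1+\nu)$ of~\cite{LY} for every $0<\nu<1$, because $(2-\nu)(1+\nu)=2+\nu(1-\nu)$. It equals one at $\nu=\sqrt2-1$. With a single shuffle and any fixed, sufficiently large number of epochs, SGM can therefore be tuned to the rate $n^{-1/2}$ if and only if $\nu\ge\sqrt2-1$. Some lower limit on $T$ is needed in the converse, since a single pass attains this rate with no smoothness at all~\cite{NY}.

\section{Future work and open problems}

\paragraph{Dimension.}
Theorem~\ref{thm:lower} uses dimension exponential in $n$. For nonsmooth losses, linear dimension suffices~\cite{VKL}. We do not know whether it suffices for every modulus.

\paragraph{Other orders and short runs.}
The proof of Lemma~\ref{lem:cancel} needs either fresh randomness or blocks that are visited consecutively, so it does not cover an arbitrary fixed sequence of permutations. We also do not know whether the term $L^2\alpha_1$ in Theorem~\ref{thm:main} can always be dropped. It matters only for runs shorter than one epoch and for quickly decaying step sizes, and~\eqref{eq:old} shows that it is unnecessary when $\rho=0$.

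\paragraph{High probability bounds.}
Our results hold in expectation. The tail bounds of~\cite{FV,BKZ} are stated in terms of uniform stability, so by Theorem~\ref{thm:lower} they necessarily pay $L\rho$. A tail bound for block stable algorithms could avoid this cost.

\appendix

\section{Elementary facts about convex functions}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Drop $z$ from the notation. Write $s=s(\alpha)$ and $D_f(v,w)=f(v)-f(w)-\ip{\nabla f(w)}{v-w}$. Since $\alpha\mu(r)\le2\max\{r,s\}$, inequality~\eqref{eq:taylor} gives
\[
0\le\alpha D_f(v,w)\le\|v-w\|^2+s^2\qquad\text{for all }v,w\,.
\]
Let $p=\nabla f(v)-\nabla f(w)$ and $v'=v-\alpha p/2$. Then
\[
0\le D_f(v',w)=D_f(v,w)+\ip p{v'-v}+D_f(v',v)\le D_f(v,w)-\frac\alpha4\|p\|^2+\frac{s^2}\alpha\,.
\]
Add the same inequality with $v$ and $w$ exchanged. As $D_f(v,w)+D_f(w,v)=\ip p{v-w}$, we obtain $2\alpha\ip p{v-w}\ge\alpha^2\|p\|^2-4s^2$. Therefore
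\[
\|G(v)-G(w)\|^2=\|v-w\|^2-2\alpha\ip p{v-w}+\alpha^2\|p\|^2\le\|v-w\|^2+4s^2\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:radial}
Let $\psi'$ be continuous, concave and non-decreasing on $[0,\infty)$, with $\psi'(0)=0$. Then the gradient of $w\mapsto\psi(\|w\|)$ changes by at most $3\psi'(r)$ over a distance $r$. The same holds after composition with an orthogonal projection.
\end{lemma}

\begin{proof}
Let $\|v\|\ge\|w\|$ and $r=\|v-w\|$. The case $w=0$ is immediate. Otherwise, let $\hat v$ and $\hat w$ be the corresponding unit vectors. The gradients differ by at most
\[
\psi'(\|v\|)-\psi'(\|w\|)+\psi'(\|w\|)\,\|\hat v-\hat w\|\,.
\]
The first difference is at most $\psi'(r)$, because $\psi'$ is subadditive and non-decreasing. Projection onto the ball of radius $\|w\|$ is non-expansive, so $\|\hat v-\hat w\|\le\min\{2,r/\|w\|\}$. If $\|w\|\ge r$, the last term is thus at most $\psi'(r)$ by concavity. If $\|w\|<r$, it is at most $2\psi'(r)$ by monotonicity. The final claim holds because orthogonal projections do not increase distances.
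\end{proof}

\end{document}
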